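# Uncoded Transmission of Continuous Non-Gaussian Sources in Large Sensor Networks: Asymptotic Optimality as the Total Power Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

A network is studied in which $M$ sensors observe a memoryless source in independent Gaussian noise and share a Gaussian multiple-access channel, with one channel use per source sample. The source has finite variance and finite differential entropy and is otherwise arbitrary. For the distortion in excess of the centralized minimum mean-squared error, uncoded transmission gives an upper bound involving the source power. The cut-set argument gives a lower bound involving the entropy power. The two agree only for Gaussian sources.

The main result is a converse, uniform in the block length, showing that the upper bound is asymptotically exact whenever $M$ and the total signal-to-noise ratio both tend to infinity. It allows finitely many classes of sensors with comparable sizes and powers. It also applies to over-the-air averaging under additive observation noise with a positive density, finite variance and finite entropy. The growth of the total power cannot be dropped. In large symmetric networks with fixed total power, uncoded transmission is strictly suboptimal for every non-Gaussian source in our class. If the observation noise is then taken to zero, the exact constant is the entropy power.

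## I. Introduction

In the network considered here, $M$ sensors observe noisy versions of a source $X$ and transmit simultaneously to a fusion center across a Gaussian multiple-access channel. Gastpar [1] proved that when everything is Gaussian and the network is symmetric, no code improves on letting each sensor send a scaled copy of its observation. Eswaran and Gastpar [2] took up the same network for non-Gaussian sources. Under a regularity condition, they showed that separate source and channel coding cannot make the distortion decay faster than $1/\log M$, whereas uncoded transmission attains $1/M$.

This leaves open whether uncoded transmission is still the best strategy. There is reason to expect that it is not. On a point-to-point link at high signal-to-noise ratio (SNR), it wastes power by the ratio of the source variance to the source entropy power, which can be arbitrarily large. In the network, the cut-set bound leaves room for at least the same gain, and structured codes are known to help in related problems [3]. We show that in large networks with growing total power, no code realizes any part of this gain.

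For sources of finite variance and finite differential entropy, and one channel use per sample, the contributions are as follows.

- A new lower bound is given for all codes in networks whose size and total SNR grow, with finitely many classes of sensors of comparable sizes and powers. It shows that channel inversion is asymptotically optimal for computing weighted averages of the observations. The observation noise needs a positive density, finite variance and finite entropy. (Theorem 1 and Corollary 1.)
- Under Gaussian observation noise, uncoded transmission is shown to attain the optimal excess distortion in the same regime, including its constant. This also determines the asymptotic loss relative to cooperating sensors in the symmetric network. (Theorem 2 and Corollaries 2 and 3.)
- For the symmetric network at fixed total SNR, uncoded transmission is shown to be asymptotically optimal only if the source is Gaussian. In the further limit of vanishing observation noise, the entropy power replaces the power. (Theorem 3.)

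The converse has three steps. A good code leaves the channel little room to carry anything but the desired average, and this forces most pairs of encoders to be approximately additive. Additivity on two observations of the *same* source sample then propagates to sums of many nearly *independent* samples. Finally, by the central limit theorem, the entropy power of such a sum is close to its power.

The argument builds on several earlier ideas. Splitting the Gaussian noise among summands is the device by which Verdú and Guo [4] prove the entropy power inequality. Applying that inequality conditionally on the source goes back to Oohama [5] and is also used in [2]. The propagation step uses an approximate form of the double Markov lemma associated with Gács and Körner [6], [7, Problem 16.25], together with conditionally independent copies in the manner of [8].

Exact optimality of uncoded transmission is also known for Gaussian networks that satisfy matching conditions [1], [9]. No such condition is needed here. In over-the-air estimation and computation, related work includes order-wise lower bounds [10], optimization within linear schemes [11], and the study of continuous encoders [12]. Pairs of bounds involving power and entropy power are surveyed in [13].

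### Notation

Logarithms are natural, and $\xi^n$ denotes $n$ i.i.d. copies of $\xi$. For a random vector $A\in\mathbb R^n$, we write
$$N(A|B)=\frac{e^{2h(A|B)/n}}{2\pi e},\qquad \operatorname{mmse}(A|B)=\mathbb E\|A-\mathbb E[A|B]\|^2 .$$
The entropy power $N(A)$ is the unconditional version of the first quantity. The symbol $G_s$ denotes a centered Gaussian vector with covariance $sI$, independent of everything else.

## II. Problem Statement

### A. The Network

Throughout, the source $X$ has mean zero, finite variance $\sigma_X^2$ and finite differential entropy. Sensor $m$ observes $Y_m=X+Z_m$, where $X,Z_1,\dots,Z_M$ are independent. Everything is i.i.d. over time.

The sensors fall into a fixed finite number of classes. Class $c$ has $M_c$ sensors, whose noises share one law. This law has mean zero, finite variance $\sigma_c^2$, finite differential entropy, and a density that is positive on $\mathbb R$.

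A code of length $n$ consists of measurable encoders $f_m:\mathbb R^n\to\mathbb R^n$ and a decoder. The channel inputs $U_m=f_m(Y_m^n)$ must satisfy
$$\sum_{m\in\text{class }c}\mathbb E\|U_m\|^2\le nM_cP_c ,$$
and the decoder receives
$$V=\sum_{m=1}^M U_m+W,\qquad W\sim\mathcal N(0,\sigma_W^2I).$$
Channel gains can be absorbed into the $P_c$. Our distributed schemes use power at most $P_c$ at each sensor, so the results also hold under individual power constraints. The total SNR is
$$\gamma=\sum_c M_cP_c/\sigma_W^2 .$$

### B. Averaging and Estimation

Fix weights $a_c>0$, let $\Lambda=\sum_cM_ca_c$, and define
$$T=\frac1\Lambda\sum_c\ \sum_{m\in\text{class }c}a_cY_m .$$
In the *averaging problem*, the decoder estimates $T^n$. Let $D^*_{\rm avg}$ be the infimum of the mean-squared error per sample over all codes of all lengths.

In the *AWGN sensor network*, the observation noises are Gaussian and the decoder estimates $X^n$. Let $D^*$ be the corresponding infimum. Here we always take $a_c=1/\sigma_c^2$. Then $T$ is a sufficient statistic and equals $X$ plus independent Gaussian noise of variance $1/\Lambda$. A decoder holding all the observations would incur the distortion $D_0=\operatorname{mmse}(X|T)$. Only the excess $D^*-D_0$ is due to communication.

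The AWGN sensor network is *symmetric* if it has one class, with noise variance $\sigma_Z^2$ and power $P$. This is the network of [2, Sec. V]. For it, we use the normalized excess distortion
$$\mathcal E=M\gamma\,(D^*-D_0).$$

### C. Growing Networks

We call a sequence of networks *growing* if

- the source law, the noise laws and the weights are fixed;
- the ratios $M_c/M_{c'}$ and $P_c/P_{c'}$ stay bounded;
- $M\to\infty$ and $\gamma\to\infty$.

No relation between $M$ and $\gamma$ is required. In particular, a fixed power per sensor is allowed.

## III. Uncoded Transmission and the Cut-Set Bound

In uncoded transmission, a sensor of class $c$ sends $\lambda a_cY_m^n$, with the largest $\lambda$ that the power constraints permit. After rescaling, the decoder sees $T^n+G_\Delta$, where
$$\Delta=\frac{\sigma_W^2}{\Lambda^2}\,\max_c\frac{a_c^2(\sigma_X^2+\sigma_c^2)}{P_c}. \tag{1}$$

Consider the AWGN sensor network, and let $D_{\rm unc}$ be the distortion of uncoded transmission with conditional-mean decoding. If $M\to\infty$ and $\Delta\to0$, then
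$$D_{\rm unc}-D_0=(1+o(1))\,\Delta . \tag{2}$$
In the other direction, the distortion $D$ of any code satisfies
$$D-D_0\ge\frac{N(X)^2}{N(T)^2}\,N(T^n|V), \tag{3}$$
and $N(T)\to N(X)$ as $M\to\infty$.

For the symmetric network, the cut-set argument of [1] bounds $N(T^n|V)$ in terms of the maximal correlation $\rho$ of $X$ and $Y_1$. As $M\to\infty$ with $\gamma$ bounded away from zero, it yields
$$\frac{N(X)}{\rho^2}-o(1)\ \le\ \mathcal E\ \le\ \sigma_X^2+\sigma_Z^2+o(1). \tag{4}$$
Equations (2)–(4) are proved in Appendix A.

Since $\rho^2\ge\sigma_X^2/(\sigma_X^2+\sigma_Z^2)$, the two constants in (4) differ by a factor of at least $\sigma_X^2/N(X)$. They coincide exactly when $X$ is Gaussian.

## IV. Main Results

### A. General Lower Bound

**Theorem 1.** *For a growing sequence of networks, with source and noises as in Section II-A, every sequence of codes, of arbitrary lengths $n$, satisfies*
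$$N(T^n|V)\ge(1-o(1))\,\Delta .$$

The proof is given in Appendix B. The mean-squared error per sample is at least $N(T^n|V)$, and uncoded transmission achieves $\Delta$. Hence we obtain the following.

**Corollary 1.** *Under the assumptions of Theorem 1, $D^*_{\rm avg}=(1+o(1))\Delta$.*

**Remark 1.** The value of $\Delta$ is set by a single bottleneck class. Thus, although the sensors hold correlated observations, a class with spare power cannot help a weaker class to first order.

**Remark 2.** The $o(1)$ term is uniform over codes and block lengths. It depends on the source and noise laws, and the proof gives no rate of convergence.

### B. The AWGN Sensor Network

**Theorem 2.** *Let $X$ have finite variance and finite differential entropy. For every growing sequence of AWGN sensor networks,*
$$D^*-D_0=(1+o(1))\,\frac{\sigma_W^2}{\big(\sum_cM_c/\sigma_c^2\big)^2}\,\max_c\frac{\sigma_X^2+\sigma_c^2}{\sigma_c^4P_c},$$
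*and $(D_{\rm unc}-D_0)/(D^*-D_0)\to1$. In the symmetric case, $\mathcal E\to\sigma_X^2+\sigma_Z^2$.*

The theorem follows by combining Theorem 1 with (2) and (3). To first order, the optimal excess distortion depends on the source only through its variance.

In a growing network, the excess is small compared with $D_0$. It nevertheless fixes the leading order of the power needed to approach $D_0$, as the next statement shows.

**Corollary 2.** *Consider the symmetric network.*

*(a) As $M\to\infty$ and $\epsilon\to0$, the infimum of the total SNRs for which $D^*\le(1+\epsilon)D_0$ is*
$$(1+o(1))\,\frac{\sigma_X^2+\sigma_Z^2}{\epsilon\,\sigma_Z^2}.$$

*(b) If $P$ and $\sigma_W^2$ are fixed and $X$ has finite Fisher information $J(X)$, then*
$$D^*=\frac{\sigma_Z^2}{M}+\frac1{M^2}\left(\frac{(\sigma_X^2+\sigma_Z^2)\sigma_W^2}{P}-\sigma_Z^4J(X)\right)+o(M^{-2}).$$

The distortion of the analog scheme in [2] has the same expansion with $1/\sigma_X^2$ in place of $J(X)$. To this order, its encoders are therefore optimal, and only its linear decoder can be improved.

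### C. The Loss Relative to Cooperating Sensors

Let $D_{\rm coop}$ be the optimal distortion when every encoder sees all the observations, under the same power constraint.

**Corollary 3.** *For a growing sequence of symmetric networks,*
$$\frac{D^*-D_0}{D_{\rm coop}-D_0}\to\frac{\sigma_X^2+\sigma_Z^2}{N(X)} .$$

Among sources of a given variance, this loss is smallest for the Gaussian and can be arbitrarily large. Corollaries 2 and 3 are proved in Appendix C.

## V. Fixed Total Power

The picture changes when the total SNR stays fixed.

**Theorem 3.** *Consider the symmetric network with fixed $\gamma\in(0,\infty)$, and let $X$ have finite variance and finite differential entropy.*

*(a) If $X$ is not Gaussian, then $\limsup_{M\to\infty}\mathcal E<\sigma_X^2+\sigma_Z^2$. Hence uncoded transmission is asymptotically strictly suboptimal.*

*(b) In all cases,*
$$\lim_{\sigma_Z\to0}\ \liminf_{M\to\infty}\mathcal E=\lim_{\sigma_Z\to0}\ \limsup_{M\to\infty}\mathcal E=N(X).$$

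The proof is given in Appendix D.

Theorems 2 and 3 show that each side of (4) is exact in one limit. Let $M\to\infty$ first. If we next let $\gamma\to\infty$ and then $\sigma_Z\to0$, the constant is the power $\sigma_X^2$. If these last two limits are exchanged, it is the entropy power $N(X)$. For non-Gaussian sources with both $\gamma$ and $\sigma_Z$ fixed, we do not determine the constant.

## Appendix A: Tools and Proofs for Section III

### 1) Tools

For a square-integrable $A\in\mathbb R^n$, put
$$\mathsf I_s(A|B)=I(A;A+G_s|B)=h(A+G_s|B)-h(G_s).$$
This quantity does not increase when $s$ grows or when conditioning is added. It is unchanged when a function of $B$ is added to $A$. Moreover,
$$\mathsf I_s(A|B)\le\frac n2\log\Big(1+\frac{\operatorname{mmse}(A|B)}{ns}\Big), \tag{5}$$
$$\mathsf I_{s+t}(A\pm A'|B)\le \mathsf I_s(A|B)+\mathsf I_t(A'|B), \tag{6}$$
$$\mathsf I_t(A|B)\le \mathsf I_s(A|B)+\frac n2\log\frac st\qquad(t\le s), \tag{7}$$
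$$\mathsf I_s(A|B)=\frac12\int_s^\infty \operatorname{mmse}(A|A+G_t,B)\,\frac{dt}{t^2}. \tag{8}$$
Inequality (5) is the maximum entropy bound. Inequality (6) follows by observing $A+G_s$ and $A'+G_t$ separately. Inequality (7) restates $h(A+G_t|B)\le h(A+G_s|B)$. Equation (8) is the I-MMSE formula [14].

We also use four known facts.

**(F1)** If $A_1,\dots,A_r\in\mathbb R^n$ are independent given $B$, then $N(\sum_iA_i|B)\ge\sum_iN(A_i|B)$. This is the conditional entropy power inequality.

**(F2)** If real random variables satisfy $\xi_j\to\xi$ in $L^2$, then $\limsup h(\xi_j)\le h(\xi)$. This follows from lower semicontinuity of the divergence from a fixed Gaussian law. In particular, $h(\xi+R_j)\to h(\xi)$ if $R_j$ is independent of $\xi$ and $\mathbb ER_j^2\to0$.

**(F3)** If $\xi_1,\xi_2,\dots$ are i.i.d. with finite variance $\sigma^2$ and finite entropy, then $N(\xi_1+\dots+\xi_k)/k\to\sigma^2$ (Barron [15]).

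**(F4)** If $T$ equals $X$ plus independent Gaussian noise, then $N(\mathbb E[X|T])\ge N(X)^2/N(T)$ (Atalik, Köse and Gastpar [16, Thm. 1]).

### 2) Proof of (3)

Let $S=\mathbb E[X|T]$. By sufficiency and orthogonality, $D-D_0=\frac1n\mathbb E\|S^n-\hat X^n\|^2$. Therefore
$$D-D_0\ge N(S^n|V)\ge N(S)\,e^{-2I(T^n;V)/n}=\frac{N(S)}{N(T)}\,N(T^n|V).$$
Now apply (F4). The convergence $N(T)\to N(X)$ follows from (F2).

### 3) Proof of (2)

For uncoded transmission, $N(T^n|V)=\Delta\,N(T)/N(T+G_\Delta)$. The lower bound thus follows from (3) and (F2).

For the upper bound, let $X_v=X+\sqrt vG$ with $G$ standard Gaussian, and let $\mathsf m(v)=\operatorname{mmse}(X|X_v)$. By [17],
$$\mathsf m'(v)=v^{-2}\,\mathbb E\big[\operatorname{Var}(X|X_v)^2\big]=\mathbb E\big[\operatorname{Var}(G|X_v)^2\big]\le\mathbb E\big[\mathbb E[G^2|X_v]^2\big].$$
As $v\to0$, we have $I(G;X_v)=h(X_v)-h(X)\to0$. By Pinsker's inequality, $\mathbb E[\psi(G)|X_v]\to\mathbb E\psi(G)$ in $L^2$ for bounded $\psi$. Truncation extends this to $\psi(G)=G^2$. Hence $\limsup_{v\to0}\mathsf m'(v)\le1$, and
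$$D_{\rm unc}-D_0=\mathsf m(1/\Lambda+\Delta)-\mathsf m(1/\Lambda)\le(1+o(1))\Delta .$$

### 4) Proof of (4)

In the symmetric case $\Delta=(\sigma_X^2+\sigma_Z^2)/(M\gamma)$, so (2) gives the upper bound.

For the lower bound, we may center the $U_m$. Maximal correlation tensorizes [18], so $\mathbb E\|\mathbb E[U_m|X^n]\|^2\le\rho^2\,\mathbb E\|U_m\|^2$. Since the $U_m$ are independent given $X^n$,
$$\mathbb E\Big\|\sum_mU_m\Big\|^2\le nMP\big(1+(M-1)\rho^2\big).$$
Together with (3) and (5), this gives
$$D^*-D_0\ge\frac{N(X)^2/N(T)}{1+\gamma\,(1+(M-1)\rho^2)}, \tag{9}$$
and the claim follows.

## Appendix B: Proof of Theorem 1

We work along a sequence of codes and suppress its index. The notation $o(n)$ means that the ratio to $n$ tends to zero along the sequence. The length $n$ itself need not grow.

### 1) An intersection lemma

Let $\xi$ be a random vector with a fixed law. Let $F\in\mathbb R^n$ be a sequence of square-integrable vectors jointly distributed with $\xi^n$. We write
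$$F\prec\xi\quad\text{if}\quad \mathsf I_s(F|\xi^n)=o(n)\ \text{ for every fixed }s>0 .$$
Functions of $\xi^n$ have this property, and it is preserved when $F$ is multiplied by a constant. By (6), $F\prec\xi$ and $F'\prec\eta$ imply $F\pm F'\prec(\xi,\eta)$.

**Lemma 1.** *Let $(\xi,\eta,\zeta)$ have a fixed law $\mathbb P$, and let $\mathbb Q=\mathbb P_\zeta\mathbb P_{\xi|\zeta}\mathbb P_{\eta|\zeta}$. Assume that $I(\xi;\eta|\zeta)<\infty$ and $\mathbb Q\ll\mathbb P$. If $F\prec(\xi,\zeta)$ and $F\prec(\eta,\zeta)$, then $F\prec\zeta$.*

*Proof.* Fix $s$ and put $O=F+G_s$. By assumption, $I(\xi^n;O|\eta^n,\zeta^n)$ and $I(\eta^n;O|\xi^n,\zeta^n)$ are both $o(n)$. Since
$$\mathsf I_s(F|\zeta^n)=I(\xi^n,\eta^n;O|\zeta^n)+\mathsf I_s(F|\xi^n,\eta^n,\zeta^n),$$
it suffices to show that the first term on the right is $o(n)$.

Let $O_t=(O,\xi^{t-1},\eta^{t-1},(\zeta_l)_{l\ne t})$. The chain rule gives
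$$I(\xi^n,\eta^n;O|\zeta^n)=\sum_tI(\xi_t,\eta_t;O_t|\zeta_t),\qquad I(\xi^n;O|\eta^n,\zeta^n)\ge\sum_tI(\xi_t;O_t|\eta_t,\zeta_t),$$
and the same inequality with $\xi$ and $\eta$ exchanged. Choose $t$ uniformly at random, set $\Omega=(t,O_t)$, and drop the subscript from $(\xi_t,\eta_t,\zeta_t)$. Then
$$I(\xi;\Omega|\eta,\zeta)\to0,\qquad I(\eta;\Omega|\xi,\zeta)\to0, \tag{10}$$
and we must show that $I(\xi,\eta;\Omega|\zeta)\to0$.

Let $\kappa_{\xi\zeta}$, $\kappa_{\eta\zeta}$ and $\kappa_\zeta$ be the conditional laws of $\Omega$ given the indicated variables. By (10), Pinsker's inequality and the triangle inequality,
$$\mathbb E_{\mathbb P}\|\kappa_{\xi\zeta}-\kappa_{\eta\zeta}\|_{\rm TV}\to0 .$$
The integrand is bounded and $\mathbb Q\ll\mathbb P$, so the same holds under $\mathbb Q$. Under $\mathbb Q$, the average of $\kappa_{\eta\zeta}$ given $(\xi,\zeta)$ is $\kappa_\zeta$. By convexity,
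$$\mathbb E\|\mathbb P_{\xi|\zeta\Omega}-\mathbb P_{\xi|\zeta}\|_{\rm TV}=\mathbb E\|\kappa_{\xi\zeta}-\kappa_\zeta\|_{\rm TV}\to0,$$
and likewise for $\eta$.

Let $\mathbb Q'$ be the $(\xi,\eta,\zeta)$-marginal of $\mathbb P_{\zeta\Omega}\mathbb P_{\xi|\zeta\Omega}\mathbb P_{\eta|\zeta\Omega}$. It follows that $\mathbb Q'\to\mathbb Q$ in total variation. Data processing and lower semicontinuity give
$$\liminf I(\xi;\eta|\zeta,\Omega)\ge\liminf D_{\rm KL}(\mathbb P\|\mathbb Q')\ge I(\xi;\eta|\zeta).$$
Finally,
$$I(\xi;\Omega|\zeta)+I(\xi;\eta|\zeta,\Omega)=I(\xi;\eta|\zeta)+I(\xi;\Omega|\eta,\zeta).$$
As $I(\xi;\eta|\zeta)$ is finite, $I(\xi;\Omega|\zeta)\to0$. Adding the second limit in (10) completes the proof. ∎

### 2) Additive pairs of encoders

Fix one noise law as in Section II-A. Let $Y=X+Z$ and $\tilde Y=X+\tilde Z$ be two observations of $X$, each of variance $\sigma_Y^2$.

**Lemma 2.** *For every $\delta\in(0,1)$ there is an $s>0$, depending only on $\delta$ and the laws of $X$ and $Z$, with the following property. Suppose that a sequence of square-integrable maps $f,\tilde f:\mathbb R^n\to\mathbb R^n$ satisfies*
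$$f(Y^n)+\tilde f(\tilde Y^n)\prec(X,\,Y+\tilde Y). \tag{11}$$
*Then, with $p=\frac1n\mathbb E\|f(Y^n)\|^2$,*
$$N\big(Y^n\,\big|\,X^n,f(Y^n)+G_s\big)\ge(1-o(1))\,(1-\delta)^3\,\frac{s\,\sigma_Y^2}{p+\delta}.$$

*Proof.* **Step 1: Removing the source from (11).** Apply Lemma 1 with $(\xi,\eta,\zeta)=(X,Y,Y+\tilde Y)$. We have $I(X;Y|\zeta)\le2I(X;Y)<\infty$. The law $\mathbb P$ has a positive density with respect to the product of $\mathbb P_X$ and planar Lebesgue measure, and that product dominates $\mathbb Q$. The left side of (11) is a function of $(\eta^n,\zeta^n)$. Hence
$$f(Y^n)+\tilde f(\tilde Y^n)\prec Y+\tilde Y. \tag{12}$$

**Step 2: A tree of observations.** By (F3) and (F2), we can choose $k\ge2$ so that both of the following hold:

- i.i.d. copies $Y_i^*$ of $Y$ satisfy $N(Y_1^*+\dots+Y_k^*)>(1-\delta)k\sigma_Y^2$;
- $N(Z+R)\le N(Z)/(1-\delta)$ for every $R$ independent of $Z$ with $\mathbb ER^2\le\sigma_Y^2/k$.

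Consider a tree with root $0$ and $2k$ branches, each a path of length $2L$. Call its leaves $u_1,\dots,u_k,w_1,\dots,w_k$. We attach a random variable $Y_v$ to each node $v$.

At the root and at each of its children, let $Y_v=X+Z_v$, with a common $X$ and fresh noise. At any deeper node, draw $X_v$ afresh from the posterior law of the source given an observation equal to the value at the parent. Then set $Y_v=X_v+Z_v$, again with fresh noise.

Along every edge, the two variables have the symmetric joint law of $(Y,\tilde Y)$. Given $X$, the root and the $2k$ branches are independent.

Each branch is a Markov chain with a positive transition density and invariant law $\mathbb P_Y$. Such a chain converges to $\mathbb P_Y$ in total variation from $\mathbb P_Y$-almost every starting point [19, Thm. 1], and hence from every initial law with a density. So for each $x$, the law of $(X_{u_1},\dots,X_{u_k})$ given $X=x$ tends to $\mathbb P_X^{\otimes k}$ as $L\to\infty$. Write
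$$h\Big(\sum_iY_{u_i}\Big|X\Big)=I\Big(\sum_iX_{u_i};\sum_iY_{u_i}\Big|X\Big)+h\Big(\sum_iZ_{u_i}\Big).$$
By lower semicontinuity of mutual information and Fatou's lemma, the limit inferior of this expression is at least $h(\sum_iY_i^*)$. We can therefore fix $L$ so that $\bar Y=\frac1k\sum_iY_{u_i}$ satisfies
$$N(\bar Y|X)\ge(1-\delta)\,\sigma_Y^2/k .$$

Let $\Xi=Y_0-\bar Y$ and $R=\mathbb E[\bar Y|X]-\bar Y$. The variable $R$ is independent of $Z_0$, and $\mathbb ER^2\le\sigma_Y^2/k$. Thus $N(\Xi|X)\le N(Z_0+R)\le N(Z)/(1-\delta)$. Since $Y_0$ and $\bar Y$ are independent given $X$,
$$N(Y_0|X,\Xi)=\frac{N(Z)\,N(\bar Y|X)}{N(\Xi|X)}\ge(1-\delta)^2\,\frac{\sigma_Y^2}{k}. \tag{13}$$
The tree is now fixed and does not depend on the encoders. Take $n$ i.i.d. copies of the whole construction.

**Step 3: Propagating additivity.** Let $d$ be the number of nodes, and let $e_v$ be the unit vectors of $\mathbb R^d$. Put $f_v=f$ at nodes of even depth and $f_v=\tilde f$ at nodes of odd depth. For $\alpha\in\mathbb R^d$, define
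$$F_\alpha=\sum_v\alpha_vf_v(Y_v^n).$$
For a subspace $E\subseteq\mathbb R^d$, write $F\prec E$ if $F\prec\xi$, where $\xi$ lists the sums $\sum_v\beta_vY_v$ for $\beta$ in a basis of $E$. Three rules hold.

1. $F_\alpha\prec\operatorname{span}\{e_v:\alpha_v\ne0\}$.
2. If $F\prec E$ and $F'\prec E'$, then $F\pm F'\prec E+E'$.
3. If $F\prec E$ and $F\prec E'$, then $F\prec E\cap E'$.

Only the third needs an argument. The vector $(Y_v)_v$ has a positive density and finite second moments. Its entropy is at least $d\,h(Z)$, because each node contains fresh noise. Hence any linearly independent family of linear functionals of it has a positive density and finite entropy. Let $\zeta$ correspond to a basis of $E\cap E'$. Extend it by $\xi$ to a basis of $E$, and by $\eta$ to a basis of $E'$. These functionals are jointly linearly independent, so Lemma 1 applies.

Call $\alpha$ *additive* if $F_\alpha\prec\mathbb R\alpha$. By (12), $e_u+e_v$ is additive for every edge $uv$. We derive three further families of additive vectors.

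*(i) The vector $e_u-e_v$, for distinct nodes $u,v$ of even depth.* It is the alternating sum of the edge vectors on the path from $u$ to $v$. The span of those edge vectors meets $\operatorname{span}\{e_u,e_v\}$ exactly in $\mathbb R(e_u-e_v)$. Rules 1–3 show that it is additive.

*(ii) The vector $\alpha=\sum_i(e_{w_i}-e_{u_i})$.* With indices modulo $k$, part (i) and rule 2 give
$$F_\alpha\prec\operatorname{span}\{e_{w_i}-e_{u_i}\}_i\qquad\text{and}\qquad F_\alpha\prec\operatorname{span}\{e_{w_i}-e_{u_{i+1}}\}_i .$$
Comparing coefficients shows that these spans meet exactly in $\mathbb R\alpha$. By rule 3, $\alpha$ is additive.

*(iii) The vector $\beta=ke_0-\sum_ie_{u_i}$.* We have $\beta=\alpha+\sum_i(e_0-e_{w_i})$. A linear combination of $\alpha$ and the vectors $e_0-e_{w_i}$ vanishes at all the $w_i$ only if it is a multiple of $\beta$. Rules 1–3 show that $\beta$ is additive.

With $\bar f=\frac1k\sum_if(Y_{u_i}^n)$, part (iii) says that
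$$f(Y_0^n)-\bar f\prec\Xi. \tag{14}$$

**Step 4: Conclusion.** Set $s=\delta/k$. The leaves are independent given $X^n$, so $\operatorname{mmse}(\bar f|X^n)\le np/k$. By (6), (14) and (5),
$$\begin{aligned}\mathsf I_s\big(f(Y_0^n)\,\big|\,X^n,\Xi^n\big)&\le\mathsf I_{\delta s}\big(f(Y_0^n)-\bar f\,\big|\,\Xi^n\big)+\mathsf I_{(1-\delta)s}\big(\bar f\,\big|\,X^n\big)\\&\le o(n)+\frac n2\log\frac{p+\delta}{(1-\delta)\delta}.\end{aligned}$$
Additional conditioning on $\Xi^n$ gives
$$h\big(Y_0^n\,\big|\,X^n,f(Y_0^n)+G_s\big)\ge n\,h(Y_0|X,\Xi)-\mathsf I_s\big(f(Y_0^n)\,\big|\,X^n,\Xi^n\big).$$
Substituting (13) and the preceding bound proves the lemma. ∎

### 3) Completion of the proof

Suppose that $N(T^n|V)\le(1-\epsilon)\Delta$ along a subsequence, for some $\epsilon>0$. Pass to a further subsequence on which one class $c$ attains the maximum in (1). Rescale all channel inputs and the channel noise so that $P_c=1$, and let $\tau$ be the resulting noise variance. This changes none of $\Delta$, $\gamma$ and $N(T^n|V)$.

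Number the sensors of class $c$ from $1$ to $\mu=M_c$, and put $\sigma_Y^2=\sigma_X^2+\sigma_c^2$. Then $\Delta=(a_c/\Lambda)^2\tau\sigma_Y^2$. Because the networks are growing,
$$\mu\to\infty,\qquad \mu/\tau\to\infty,\qquad \Delta=O\big(1/(M\gamma)\big).$$

**The channel carries little besides $T^n$.** We have $\mathbb E\|\sum_mU_m\|^2\le nM\gamma\tau$ and $N(T)\ge N(X)$. Hence
$$\begin{aligned}\mathsf I_\tau\Big(\sum_mU_m\Big|T^n\Big)&=\mathsf I_\tau\Big(\sum_mU_m\Big)-I(T^n;V)\\&\le\frac n2\log\frac{(1+M\gamma)\,\Delta}{N(X)}\ \le\ Cn\end{aligned} \tag{15}$$
for a constant $C$.

**Most pairs are additive.** Let $r=\lfloor\mu/2\rfloor$. For $i\le r$, define
$$A_i=U_{2i-1}+U_{2i},\qquad S_i=Y_{2i-1}+Y_{2i},\qquad \varepsilon_i(s)=\operatorname{mmse}(A_i|A_i+G_s,X^n,S_i^n).$$
Let $\bar\varepsilon(s)$ be the average of the $\varepsilon_i(s)$. Let $B$ consist of $X^n$, all the $S_i^n$, and the observations of all sensors outside these $r$ pairs. Then $B$ determines $T^n$, and the $A_i$ are independent given $B$. By (15), $A=\sum_iA_i$ satisfies $\mathsf I_\tau(A|B)\le Cn$.

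Fix $s>0$ and $t\in[s,rs]$. Select the $\lfloor t/s\rfloor$ pairs with the largest $\varepsilon_i(s)$. Reveal $A_i$ in independent noise of variance $s$ for these pairs, and reveal $A_i$ exactly for the others. From this information one can generate $A+G_t$. By conditional independence,
$$\operatorname{mmse}(A|A+G_t,B)\ge\lfloor t/s\rfloor\,\bar\varepsilon(s)\ge\frac t{2s}\,\bar\varepsilon(s).$$
Insert this into (8) and integrate over $\max\{s,\tau\}\le t\le rs$, an interval that is eventually nonempty. This gives
$$Cn\ge\frac{\bar\varepsilon(s)}{4s}\,\log\min\Big\{r,\frac{rs}\tau\Big\}.$$
The logarithm tends to infinity, so $\bar\varepsilon(s)=o(n)$ for every fixed $s$.

The power constraint gives $\bar\varepsilon(s)\le2n\mu/r\le6n$ for all $s$. Put $\ell_i(s)=\mathsf I_s(A_i|X^n,S_i^n)$. By (8) and dominated convergence,
$$\frac1{nr}\sum_i\ell_i(s)\to0\qquad\text{for every fixed }s>0 .$$

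Let $s'\to0$ so slowly that $\theta=\frac1{nr}\sum_i\ell_i(s')$ still tends to zero. Call both sensors of pair $i$ *good* if $\ell_i(s')\le n\sqrt\theta$. By Markov's inequality, the set $\mathcal G$ of good sensors has size $(1-o(1))\mu$.

Since $\ell_i$ is non-increasing, any choice of one good sensor from each code, together with its partner, satisfies (11). Lemma 2 therefore holds uniformly over $\mathcal G$, as one sees by applying it to the worst such choice.

**Adding up.** Fix $\delta$, and take $s$ from Lemma 2. Eventually $\tau/\mu\le s$. Write the channel noise as a sum of $\mu$ independent Gaussian vectors $W_m$, each with covariance $(\tau/\mu)I$.

Reveal $X^n$, the observations of the other classes, and every $U_m+W_m$ with $m\le\mu$. This determines $V$ and leaves $Y_1^n,\dots,Y_\mu^n$ conditionally independent. Let $p_m=\frac1n\mathbb E\|U_m\|^2$. Using (F1), then (7), and then Lemma 2, we obtain
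$$\begin{aligned}N(T^n|V)&\ge\frac{a_c^2}{\Lambda^2}\sum_{m\le\mu}N(Y_m^n|X^n,U_m+W_m)\\&\ge\frac{a_c^2}{\Lambda^2}\,\frac{\tau}{\mu s}\sum_{m\in\mathcal G}N(Y_m^n|X^n,U_m+G_s)\\&\ge(1-o(1))(1-\delta)^3\,\Delta\cdot\frac1\mu\sum_{m\in\mathcal G}\frac1{p_m+\delta}.\end{aligned}$$
Since $\sum_{m\le\mu}p_m\le\mu$, the Cauchy–Schwarz inequality bounds the last sum from below by $|\mathcal G|^2/(\mu(1+\delta))$. Thus
$$\liminf\frac{N(T^n|V)}{\Delta}\ge\frac{(1-\delta)^3}{1+\delta}.$$
For small $\delta$ this exceeds $1-\epsilon$, a contradiction. ∎

## Appendix C: Proofs of Corollaries 2 and 3

In the symmetric network,
$$\frac{N(X)}{N(T)}\,\frac{\sigma_Z^2}M=N(X|T)\le D_0\le\frac{\sigma_Z^2}M,\qquad\text{so that}\qquad MD_0\to\sigma_Z^2. \tag{16}$$

For Corollary 2(a), apply Theorem 2 with $\gamma=(1\pm\delta)(\sigma_X^2+\sigma_Z^2)/(\epsilon\sigma_Z^2)$. By (16), $(D^*-D_0)/(\epsilon D_0)\to1/(1\pm\delta)$. The claim follows because $D^*$ is non-increasing in $\gamma$ and $\delta$ is arbitrary.

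For Corollary 2(b), combine Theorem 2 with Brown's identity $\mathsf m(v)=v-v^2J(X_v)$ at $v=\sigma_Z^2/M$, and use $J(X_v)\to J(X)$.

For Corollary 3, cooperating sensors face a point-to-point channel of capacity $\frac12\log(1+M\gamma)$. Inequality (9) therefore holds for $D_{\rm coop}$ with $\rho$ replaced by $1$.

Conversely, let $S=\mathbb E[X|T]$ and $t=(1+\delta)N(X)/(M\gamma)$. The rate-distortion function of $S$ at distortion $t$ is at most $\frac12\log(N(S+G_t)/t)$. Since $S+G_t\to X$ in $L^2$, (F2) shows that this rate is eventually below capacity. By the separation theorem, $D_{\rm coop}-D_0\le t$ eventually. Hence $M\gamma(D_{\rm coop}-D_0)\to N(X)$, and Theorem 2 completes the proof. ∎

## Appendix D: Proof of Theorem 3

### 1) Companding

We use a block version of the nonlinear scheme analyzed in [20, Thm. 4]. Fix $n$ and a smooth Lipschitz map $f:\mathbb R^n\to\mathbb R^n$. Put
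$$\Phi(x)=\mathbb Ef(x+Z^n),\qquad p=\tfrac1n\mathbb E\|f(Y^n)\|^2,$$
and assume that $\Phi$ is a diffeomorphism of $\mathbb R^n$ with a Lipschitz inverse. Every sensor sends $\sqrt{P/p}\,f(Y_m^n)$. The decoder divides $V$ by $M\sqrt{P/p}$ and applies $\Phi^{-1}$.

Given $X^n=x$, the argument of $\Phi^{-1}$ is $\Phi(x)+E_M/\sqrt M$. Here $E_M$ is centered and asymptotically Gaussian, with covariance
$$\Sigma(x)=\operatorname{Cov}f(x+Z^n)+(p/\gamma)I .$$
Its fourth moments are bounded uniformly in $M$ and $x$. By the delta method and uniform integrability, the distortion $D$ of this scheme satisfies
$$\lim_{M\to\infty}MD=\frac1n\,\mathbb E\operatorname{tr}\Big[(\nabla\Phi(X^n))^{-1}\,\Sigma(X^n)\,(\nabla\Phi(X^n))^{-\mathsf T}\Big]. \tag{17}$$

### 2) Proof of part (a)

Take $n=1$ and $f(y)=y+\epsilon\psi(y)$, where $\psi$ is smooth and compactly supported and $|\epsilon|$ is small. Then $\Phi'(x)=1+\epsilon\,\mathbb E\psi'(x+Z)$. Gaussian integration by parts gives $\operatorname{Var}f(x+Z)=\sigma_Z^2\Phi'(x)^2+O(\epsilon^2)$, uniformly in $x$. With $\sigma_Y^2=\sigma_X^2+\sigma_Z^2$, equations (16) and (17) yield
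$$\limsup_{M\to\infty}\mathcal E\le\sigma_Y^2+2\epsilon\big(\mathbb E[Y\psi(Y)]-\sigma_Y^2\,\mathbb E\psi'(Y)\big)+O(\epsilon^2).$$

If the coefficient of $\epsilon$ vanished for every $\psi$, the density $q$ of $Y$ would satisfy $yq+\sigma_Y^2q'=0$. Then $Y$, and hence $X$, would be Gaussian. So for non-Gaussian $X$, some choice of $\psi$ and $\epsilon$ makes the right side smaller than $\sigma_Y^2$. By (2), uncoded transmission attains exactly $\sigma_Y^2$. ∎

### 3) Proof of part (b)

The lower bound follows from (4), since $\rho\le1$.

For the upper bound, fix $\epsilon>0$. We will construct a length $n$ and a smooth bi-Lipschitz diffeomorphism $f$ of $\mathbb R^n$, with bounded second derivatives, such that
$$\tfrac1n\mathbb E\|f(X^n)\|^2\le N(X)+\epsilon,\qquad\tfrac1n\mathbb E\|(\nabla f(X^n))^{-1}\|_{\rm F}^2\le1+\epsilon, \tag{18}$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

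This suffices. As $\sigma_Z\to0$, we have $\nabla\Phi\to\nabla f$ uniformly. Thus $\Phi\circ f^{-1}$ eventually differs from the identity by a contraction, and (17) applies. The limit of (17) as $\sigma_Z\to0$ is at most $(N(X)+\epsilon)(1+\epsilon)/\gamma$.

*Rearranging cells.* Fix a small $\delta>0$. Let $Q$ be the nearest point to $X$ in $b\mathbb Z$. The quantity $H(Q)+\log b$ is the differential entropy of $Q$ plus an independent uniform variable on $[-b/2,b/2]$. By (F2), we can choose $b\le\delta$ with $H(Q)+\log b\le h(X)+\delta$.

Partition $\mathbb R^n$ into cubic cells centered at the points of $(b\mathbb Z)^n$. Let $\mathcal T$ be the set of centers $z$ with
$$\Pr(Q^n=z)\ge e^{-n(H(Q)+\delta)}\qquad\text{and}\qquad\|z\|^2\le n(\mathbb EQ^2+1).$$
Then $\Pr(Q^n\in\mathcal T)\to1$, and these cells have total volume at most $e^{n(h(X)+2\delta)}$. For large $n$, the centered ball of radius $e^{3\delta}\sqrt{nN(X)}$ has larger volume. So the set $\mathcal B$ of centers of cells meeting this ball satisfies $|\mathcal B|\ge|\mathcal T|$.

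Let $\pi$ be a permutation that exchanges $\mathcal T\setminus\mathcal B$ with a subset of $\mathcal B\setminus\mathcal T$ and fixes all other centers. It maps $\mathcal T$ into $\mathcal B$. For $z\notin\mathcal T$, we have $\|\pi(z)\|^2\le\|z\|^2+n(\mathbb EQ^2+1)$. By the law of large numbers in $L^1$, we can fix $n\ge2$ such that
$$\tfrac1n\mathbb E\|\pi(Q^n)\|^2\le\big(e^{3\delta}\sqrt{N(X)}+\delta\big)^2+\delta. \tag{19}$$

*Making the rearrangement smooth.* The *core* of a cell is the concentric closed cube of side $(1-\delta)b$. There is a smooth diffeomorphism $\Psi$, equal to the identity outside a compact set, that translates the core at $z$ onto the core at $\pi(z)$ for every $z$.

To see this, write $\pi$ as a finite product of transpositions of cells that share a face. For one such transposition, contract the two cores about their centers, translate the two small cubes around one another, and expand them again. The translation is possible because $n\ge2$. Each motion is the flow of a smooth vector field supported in the interior of the union of the two cells.

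Next, for $\nu\in(0,1)$, choose a smooth function $\vartheta$ with
$$\vartheta(x+b)=\vartheta(x)+b,\qquad\vartheta'\ge1-\delta,\qquad\vartheta(x)=(1-\delta)x\ \text{ for }|x|\le(1-\nu)b/2 .$$
Set $f(x)=\Psi(\vartheta(x_1),\dots,\vartheta(x_n))$. This is a smooth bi-Lipschitz diffeomorphism with bounded second derivatives.

On the event that every coordinate of $X^n-Q^n$ has modulus below $(1-\nu)b/2$,
$$f(X^n)=\pi(Q^n)+(1-\delta)(X^n-Q^n),\qquad\nabla f(X^n)=(1-\delta)I .$$
The probability of this event tends to one as $\nu\to0$, because $X$ has a density. Moreover, $\|f(x)-x\|$ and $\|(\nabla f(x))^{-1}\|_{\rm F}$ are bounded uniformly in $x$ and $\nu$. In view of (19), choosing first $\delta$ and then $\nu$ small enough gives (18). ∎

## References

[1] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

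[2] K. Eswaran and M. Gastpar, "Remote source coding under Gaussian noise: Dueling roles of power and entropy power," arXiv:1805.06515.

[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] S. Verdú and D. Guo, "A simple proof of the entropy-power inequality," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[6] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[7] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[8] K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, "A new class of non-Shannon-type inequalities for entropies," *Commun. Inf. Syst.*, vol. 2, 2002.

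[9] C. Tian, J. Chen, S. Diggavi, and S. Shamai, "Matched multiuser Gaussian source channel communications via uncoded schemes," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[10] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014.

[11] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," arXiv:1906.06858.

[12] S. Razavikia, "It takes two moments: Rigidity and limits of continuous encoders for over-the-air computation," arXiv:2610.21536.

[13] M. Gastpar and E. Sula, "Shannon bounds for quadratic rate-distortion problems," arXiv:2409.14822.

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, 1986.

[16] A. Atalik, A. Köse, and M. Gastpar, "Differential entropy of the conditional expectation under additive Gaussian noise," arXiv:2106.04677.

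[17] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[18] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[19] L. Tierney, "Markov chains for exploring posterior distributions," *Ann. Statist.*, vol. 22, 1994.

[20] S. Dasarathan and C. Tepedelenlioğlu, "Distributed estimation and detection with bounded transmissions over Gaussian multiple access channels," arXiv:1306.6116.
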